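\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\J}{\mathcal J}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pbar}{\overline{\mathbb P}}
\newcommand{\Pst}{\mathbb P^\ast}
\newcommand{\bv}{\mathbf v}

\title{A Short Proof of Duality for\\ Simultaneous Unbalanced Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous unbalanced Optimal Transport (OT) moves several source distributions towards one target by a shared kernel, with divergence penalties on the marginals. Gazdieva et al.\ (2026) showed that, for atomless sources, the value of this nonconvex problem is given by a max-min formula. Their proof passes through a convex relaxation and duality in a space of measures. We give a shorter, elementary proof of the full theorem. One separating hyperplane in a Euclidean space supplies finitely many prices, and a partition of unity interpolates them into nearly optimal continuous potentials. The argument uses no relaxed problem and no topology on measures. It treats compact and noncompact domains together and holds on all Polish spaces.
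\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many learning tasks call for one transformation that serves several input distributions. An image restoration model, for instance, may have to remove blur, noise or compression artifacts without being told which is present. \citet{gazdieva2026} model such tasks by \textit{simultaneous unbalanced optimal transport} (simultaneous UOT). Their main theorem rewrites this problem as a max-min problem over potentials and maps, on which their neural solver is built.

The difficulty in that theorem is a lack of convexity. Each source may be reweighted separately, but all sources must use the same kernel, and averaging two families of plans can destroy this property. The original proof therefore enlarges the problem to a convex one. It discretizes the target to show that the value has not changed, and then returns to the continuous problem to dualize it in a space of measures.

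We observe that it is easier to dualize \textit{while the target is discretized}. A family of plans is then summarized by finitely many numbers, and the dual variables are the coefficients of a hyperplane. If the discretization is made with a continuous partition of unity, the same partition turns these coefficients into continuous potentials. Jensen's inequality controls both the passage to the finite problem and the passage back.

\noindent\textbf{Contributions.}
We give a self-contained proof of Theorem~1 of \citet{gazdieva2026}, with no additional assumption (\S\ref{sec:statement}). Its only duality tool is the separation of two convex sets in $\R^n$ (\S\ref{sec:construction}). The absence of a relaxation gap, which is the key lemma of the original proof, becomes an immediate corollary. We compare the two arguments in \S\ref{sec:comparison}.

\noindent\textbf{Notation.}
Throughout, $\X$ and $\Y$ are nonempty Polish spaces, for example closed subsets of Euclidean spaces. All measures, maps and kernels are Borel. The sources $\PP_1,\dots,\PP_K$ are probability measures on $\X$ with average $\Pbar=\frac1K\sum_k\PP_k$, and the target $\Pst$ is a probability measure on $\Y$. Given a finite measure $\alpha$ on $\X$ and a probability kernel $\gamma$ from $\X$ to $\Y$, we write $\alpha\otimes\gamma$ for the measure $\alpha(dx)\gamma(dy\mid x)$ and $\gamma_\#\alpha$ for its marginal on $\Y$. The space of bounded continuous functions $\Y\to\R$ is $C_b(\Y)$.

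\section{Related Work}
\label{sec:related}

\textbf{Simultaneous optimal transport.}
Transport of several measures by one kernel, with constraints on the marginals, is studied by \citet{wolansky2019}, \citet{gover2020} and \citet{wang2022}, who all obtain duality results. Our finite problem resembles Wolansky's multipartitions, in which each source point maximizes a price-weighted payoff over finitely many destinations. The formulation with divergence penalties is due to \citet{gazdieva2026}, and theirs is the only earlier proof of its semi-dual formula that we know. We keep several of their ideas: cutting off to compact sets, spreading mass over normalized pieces of $\Pst$, bounding the target penalty by Jensen's inequality, and splitting atomless cells. The two routine parts of the theorem, weak duality and the replacement of kernels by maps, are proved as in their paper.

\textbf{Unbalanced optimal transport.}
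For a single source the problem is convex, and its duality theory is developed by \citet{liero2018}. \citet{bourne2018} deduce from that theory a finite-dimensional dual for discrete targets. We argue in the opposite direction, from finitely many prices to general potentials.

\textbf{Duality for nonconvex integral problems.}
Integration against an atomless measure has a convexifying effect, after which a hyperplane yields Lagrange multipliers. This method is classical; see \citet{aumann1965} and, for a later use, \citet{luo2008}. We need only the easy fact that the \textit{closure} of the set of attainable integrals is convex, as in \citet{uhl1969}, and we prove it where it is used. Separation from such a closure also appears in \citet{kalogerias2022}. Our device for bounding the prices is a one-sided form of the Pasch--Hausdorff envelope \citep[Chapter~9]{rockafellar1998}.

\section{Background}
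\label{sec:background}

This section fixes the problem and lists the textbook facts on which the proof relies.

\subsection{Simultaneous Unbalanced Optimal Transport}
\label{sec:problem}

\textbf{Divergences.}
Let $\psi,\phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous. We assume that each $h\in\{\psi,\phi\}$ satisfies $h(1)=0$, $h(0)<\infty$ and $h(t)/t\to\infty$ as $t\to\infty$. The value $+\infty$ is allowed for $t>1$. Set $D_h(\mu\|\nu)=\int h(d\mu/d\nu)\,d\nu$ if $\mu\ll\nu$, and $D_h(\mu\|\nu)=\infty$ otherwise. The conjugate
\[
\bar h(s)=\sup_{t\ge0}\,\{st-h(t)\},\qquad s\in\R,
\]
is finite, convex, nondecreasing and at least $-h(0)$. In particular, it is bounded and uniformly continuous on every half-line $(-\infty,M]$.

\textbf{Primal problem.}
Let $c:\X\times\Y\to[0,\infty)$ be continuous. The value of simultaneous UOT is
\begin{equation}
\label{eq:primal}
J^\ast=\inf_{\gamma,\,\alpha_1,\dots,\alpha_K}\ \frac1K\sum_{k=1}^K
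\left[\int c\,d(\alpha_k\otimes\gamma)+D_\psi(\alpha_k\|\PP_k)+D_\phi(\gamma_\#\alpha_k\|\Pst)\right],
\end{equation}
where $\gamma$ is a probability kernel and the $\alpha_k$ are finite nonnegative measures on $\X$. Taking $\alpha_k=0$ shows that $0\le J^\ast\le\psi(0)+\phi(0)$.

\subsection{Standard Tools}
\label{sec:tools}

Besides basic integration theory, we use the following facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=1pt]
\item If $A,B\subseteq\R^n$ are disjoint nonempty convex sets and $B$ is open, then some linear functional $\Lambda$ satisfies $\Lambda(a)>\Lambda(b)$ for all $a\in A$ and $b\in B$ \citep[Theorem~3.4(a)]{rudin1991}.
\item Under a finite atomless measure, every measurable set has a measurable subset of half its measure \citep{sierpinski1922}.
\item On a Polish space, every probability measure has compact sets of mass arbitrarily close to $1$. For every finite open cover $(U_\ell)$ there are continuous functions $\theta_\ell\ge0$ with sum $1$ such that $\theta_\ell=0$ outside $U_\ell$.
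\end{enumerate}

\section{Duality by Finite-Dimensional Separation}
\label{sec:method}

We state the theorem (\S\ref{sec:statement}), describe how the potentials are found (\S\ref{sec:construction}), and identify what the new route saves (\S\ref{sec:comparison}). \textit{\underline{Complete proofs}} are in Appendix~\ref{app:proofs}.

\subsection{Stating the Semi-Dual Formula}
\label{sec:statement}

For $\bv=(v_1,\dots,v_K)\in C_b(\Y)^K$ and a probability kernel $\gamma$, let
\begin{equation}
\label{eq:functional}
\J(\bv,\gamma)=-\frac1K\sum_{k=1}^K\left[\int\bar\psi\big(v_k(y)-c(x,y)\big)\,d(\PP_k\otimes\gamma)+\int\bar\phi(-v_k)\,d\Pst\right].
\end{equation}
For a map $T:\X\to\Y$, the quantity $\J(\bv,T)$ is defined by taking $\gamma(\cdot\mid x)=\delta_{T(x)}$.

\begin{theorem}[Semi-dual formula]
\label{thm:duality}
In the setting of \S\ref{sec:problem}, suppose that $\PP_1,\dots,\PP_K$ are atomless. Then
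\begin{equation}
\label{eq:duality}
J^\ast=\sup_{\bv\in C_b(\Y)^K}\inf_\gamma\J(\bv,\gamma)=\sup_{\bv\in C_b(\Y)^K}\ \inf_{T:\X\to\Y}\J(\bv,T).
\end{equation}
\end{theorem}

For closed subsets of Euclidean spaces this is Theorem~1 of \citet{gazdieva2026}. As there, the domains and the cost may be unbounded, no moments are assumed, and the target is arbitrary.

Their Lemma~1 concerns a relaxation in which the reweighting may depend on the output as well as the input. They use it again to study the structure of minimizers, so we record that it follows from the theorem.

\begin{corollary}[Exactness of the convex relaxation]
\label{cor:relaxation}
Under the hypotheses of Theorem~\ref{thm:duality},
\begin{equation}
\label{eq:relaxed}
J^\ast=\inf_{\gamma,\,\pi_1,\dots,\pi_K}\ \frac1K\sum_{k=1}^K\left[\int c\,d\pi_k+D_\psi(\pi_k\|\PP_k\otimes\gamma)+D_\phi\big((\pi_k)_y\|\Pst\big)\right],
\end{equation}
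where the $\pi_k$ are finite nonnegative measures on $\X\times\Y$ with marginals $(\pi_k)_y$ on $\Y$.
\end{corollary}

\subsection{Constructing the Potentials}
\label{sec:construction}

The substance of Theorem~\ref{thm:duality} is the existence of potentials for which $\inf_\gamma\J(\bv,\gamma)$ is almost $J^\ast$.

\textbf{Discretization.}
A partition of unity $(\theta_\ell)$ splits $\Pst$ into a small remainder and $L$ pieces on which the cost varies little in $y$. We let each source point choose one piece and $K$ weights. Every such choice is admissible in~\eqref{eq:primal}, and its value is bounded in terms of $1+KL$ integrals.

\textbf{Separation.}
The attainable vectors of integrals have convex closure. Separating it from an open set of vectors that would beat $J^\ast$ gives a price $p_{k\ell}$ for each source and piece. In defining the open set, we allow missing target mass to be bought at a large unit price $M$. This rules out a vertical hyperplane and forces $p_{k\ell}\le M$. Since $M$ is fixed before the discretization, this bound also controls the tails of noncompact domains.

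\textbf{Interpolation.}
The potentials are $v_k=\sum_\ell p_{k\ell}\theta_\ell$, with the price $-M$ on the remainder. Convexity of $\bar\psi$ and $\bar\phi$ bounds both terms of~\eqref{eq:functional} by their discrete counterparts, up to a small error.

\subsection{Comparison with the Original Proof}
\label{sec:comparison}

Table~\ref{tab:comparison} lists the steps by which \citet[Appendix~A.1]{gazdieva2026} obtain the hard inequality. Both proofs discretize the target and split atomless cells. In the original, these operations justify the relaxation, and the duality argument is still to come. Here they already lead to the potentials. Moreover, we never approximate a given plan, because $J^\ast$ enters only as a lower bound on the values of the plans that we construct.

\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.53\linewidth}p{0.39\linewidth}}
\toprule
Original proof & This proof\\
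\midrule
Convex relaxation; truncation, quantization and purification of relaxed plans; three successive limits & Two rules are mixed by halving cells\\[3pt]
Joint lower semicontinuity of divergences; narrow compactness of kernels and of energy sublevels & Not needed\\[3pt]
Lower semicontinuity of a value function on signed measures; Fenchel--Moreau theorem & One hyperplane in $\R^{1+KL}$, then Jensen's inequality\\[3pt]
Conjugates of integral functionals on measures & A pointwise maximizing rule\\[3pt]
One-point compactification, extension of the cost, data-processing inequality & No separate case; one tail estimate\\
\bottomrule
\end{tabular}
\caption{Ingredients of the inequality $J^\ast\le\sup_{\bv}\inf_\gamma\J(\bv,\gamma)$ in the two proofs.}
\label{tab:comparison}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

The semi-dual formula for simultaneous UOT follows from Jensen's inequality and one separation in finite dimension. The proof also shows that potentials taken from the spans of finite partitions of unity suffice. Like the original theorem, it is a statement about values: it gives neither attainment nor a rate of approximation.

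\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of the semi-dual formula}
\label{app:duality}

Let $r_k\ge0$ be the density of $\PP_k/K$ with respect to the atomless measure $\Pbar$, chosen so that $\sum_kr_k=1$ everywhere. Fix $\varepsilon>0$.

\textbf{Constants.}
By lower semicontinuity, there is $\eta>0$ such that $h(0)\le h(w)+\varepsilon$ for $0\le w\le\eta$ and $h\in\{\psi,\phi\}$. With $M=\max\{\psi(0),\phi(0)\}/\eta$, we get $h(0)\le h(w)+Mw+\varepsilon$ for all $w\ge0$. Hence
\begin{equation}
\label{eq:M}
\bar\psi(-M)\le-\psi(0)+\varepsilon,
\qquad
\phi(t)\le\phi(u)+M(u-t)+\varepsilon\quad(0\le t\le u).
\end{equation}
The second bound uses convexity in the form $\phi(t)-\phi(u)\le\phi(0)-\phi(u-t)$, valid when $\phi(u)<\infty$. Next choose $\delta>0$ with
\begin{equation}
\label{eq:delta}
\bar\psi(s)\le\bar\psi(s-\delta)+\varepsilon\qquad(s\le M),
\end{equation}
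and compact sets $C\subseteq\X$, $E\subseteq\Y$ with $\Pbar(C)>0$, $\Pst(E)>0$ and
\begin{equation}
\label{eq:tails}
\big(\psi(0)+\bar\psi(M)\big)\,\Pbar(\X\setminus C)+\big(\phi(0)+\bar\phi(M)\big)\,\Pst(\Y\setminus E)\le\varepsilon.
\end{equation}

\textbf{Partition of unity.}
Since $C$ is compact, every point of $\Y$ has an open neighborhood on which each function $c(x,\cdot)$, $x\in C$, oscillates by at most $\delta$. Cover $E$ by finitely many such sets $U_1,\dots,U_L$. Take a partition of unity $\theta_0,\theta_1,\dots,\theta_L$ for the cover $\Y\setminus E,U_1,\dots,U_L$, and put $m_\ell=\int\theta_\ell\,d\Pst$. Absorb into $\theta_0$ every other $\theta_\ell$ with $m_\ell=0$, and renumber. Then $m_1,\dots,m_L>0$ and $m_0\le\Pst(\Y\setminus E)<1$, so $L\ge1$. For $\ell\ge1$, define $\nu_\ell=\theta_\ell\Pst/m_\ell$ and $c_\ell(x)=\int c(x,y)\,d\nu_\ell(y)$. We have
\begin{equation}
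\label{eq:cost}
0\le c_\ell(x)\le c(x,y)+\delta\qquad\text{whenever }x\in C\text{ and }\theta_\ell(y)>0.
\end{equation}
In particular, $c_\ell$ is bounded on $C$.

For a matrix $z\in\R^{K\times L}$, write $\langle z\rangle=\frac1K\sum_{k=1}^K\sum_{\ell=1}^Lm_\ell z_{k\ell}$. These weights sum to at most $1$. Products, inequalities and functions of matrices are taken entrywise.

\begin{lemma}[Finitely many prices]
\label{lem:prices}
Let $\lambda=J^\ast-\psi(0)\Pbar(\X\setminus C)-\phi(0)m_0-\varepsilon$. There is $p\in\R^{K\times L}$ such that $p\le M$ and
\begin{equation}
\label{eq:prices}
-\int_CG\,d\Pbar-\langle\bar\phi(-p)\rangle\ge\lambda,
\qquad\text{where}\quad
G(x)=\max_{1\le\ell\le L}\sum_{k=1}^Kr_k(x)\,\bar\psi\big(p_{k\ell}-c_\ell(x)\big).
\end{equation}
\end{lemma}

\begin{proof}
A \textit{rule} consists of Borel functions $j:C\to\{1,\dots,L\}$ and $a_1,\dots,a_K:C\to[0,\infty)$ with all $a_k$ and $\psi(a_k)$ bounded. Its \textit{outcome} is the pair $(e,\rho)\in\R\times\R^{K\times L}$ given by
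\[
e=\frac1K\sum_{k=1}^K\int_C\big[a_k(x)c_{j(x)}(x)+\psi(a_k(x))\big]\,d\PP_k(x),
\qquad
\rho_{k\ell}=\frac1{m_\ell}\int_{\{j=\ell\}}a_k\,d\PP_k.
\]
Let $A$ be the set of outcomes.

\textit{Step 1: the closure $\overline A$ is convex.}
The formulas above express the outcomes of two rules as $\int_Cf\,d\Pbar$ and $\int_Cg\,d\Pbar$, with bounded vector-valued integrands $f,g$. Given $\kappa>0$, partition $C$ into finitely many Borel cells on which $f-g$ oscillates by at most $\kappa$. By (F2), some Borel set $S\subseteq C$ contains half the $\Pbar$-mass of each cell. Follow the first rule on $S$ and the second on $C\setminus S$. The resulting outcome differs from the midpoint of the two outcomes by $\int_C(\mathbf 1_S-\frac12)(f-g)\,d\Pbar$, which has norm at most $\kappa$. Thus $\overline A$ is closed under midpoints, and so is convex.

\textit{Step 2: $\overline A$ misses an open convex set.}
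Given a rule, take $\alpha_k=a_k\mathbf 1_C\PP_k$ in~\eqref{eq:primal}, with $\gamma(\cdot\mid x)=\nu_{j(x)}$ on $C$ and $\gamma(\cdot\mid x)=\Pst$ elsewhere. The transport costs and source penalties contribute $e+\psi(0)\Pbar(\X\setminus C)$. The measure $\gamma_\#\alpha_k$ has $\Pst$-density $\sum_{\ell\ge1}\theta_\ell\rho_{k\ell}$, so by Jensen's inequality the target penalties contribute at most $\langle\phi(\rho)\rangle+\phi(0)m_0$. The total is at least $J^\ast$, whence
\[
e+\langle\phi(\rho)\rangle\ge\lambda+\varepsilon\qquad\text{for all }(e,\rho)\in A.
\]
By~\eqref{eq:M}, $A$ is therefore disjoint from
\[
B=\big\{(e,\rho)\in\R\times\R^{K\times L}:\ e+\langle\phi(u)+M(u-\rho)\rangle<\lambda\ \text{ for some }u\ge0\text{ with }u>\rho\big\}.
\]
The conditions defining $B$ are jointly convex in $(e,\rho,u)$, and open in $(e,\rho)$ for fixed $u$. So $B$ is convex and open, and it is also disjoint from $\overline A$. Taking $u=1$ shows that $B$ contains a point $(e',0)$ with $e'<0$.

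\textit{Step 3: separation.}
By (F1) and positivity of $m_1,\dots,m_L$, there are $\tau\in\R$ and $p\in\R^{K\times L}$ with
\[
\tau e-\langle p\rho\rangle>\tau e'-\langle p\rho'\rangle\qquad\text{for all }(e,\rho)\in A,\ (e',\rho')\in B.
\]
A rule with all $a_k=0$ has outcome $(e,0)$ with $e\ge0$. Comparing it with the point $(e',0)$ above gives $\tau>0$, and we rescale to $\tau=1$. For matrices $w>0$ and $u\ge0$ with $\phi(u)$ finite, take $\rho'=u-w$ and let $e'\uparrow\lambda-\langle\phi(u)+Mw\rangle$. This yields
\[
e-\langle p\rho\rangle\ge\lambda+\langle-pu-\phi(u)\rangle+\langle(p-M)w\rangle.
\]
Each entry of $w$ can be arbitrarily large, so $p\le M$. Letting $w\downarrow0$ and maximizing over $u$, we obtain
\begin{equation}
\label{eq:separated}
e-\langle p\rho\rangle\ge\lambda+\langle\bar\phi(-p)\rangle\qquad\text{for all }(e,\rho)\in A.
\end{equation}

\textit{Step 4: the best rule.}
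Let $t(s)$ be the largest maximizer of $t\mapsto st-\psi(t)$ on $[0,\infty)$, which exists by lower semicontinuity and superlinearity. Adding the optimality inequalities at $s$ and $s'$ gives $(s-s')(t(s)-t(s'))\ge0$. Thus $t(\cdot)$ is nondecreasing, hence Borel and locally bounded. Let $j(x)$ be the first index attaining $G(x)$, and put $s_k(x)=p_{k,j(x)}-c_{j(x)}(x)$ and $a_k=t(s_k)$. The functions $s_k$, $a_k$ and $\psi(a_k)=a_ks_k-\bar\psi(s_k)$ are bounded on $C$, so this is a rule. Its outcome satisfies
\[
e-\langle p\rho\rangle=-\int_C\sum_{k=1}^Kr_k\big[a_ks_k-\psi(a_k)\big]\,d\Pbar=-\int_CG\,d\Pbar,
\]
and \eqref{eq:separated} becomes~\eqref{eq:prices}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
For $\bv\in C_b(\Y)^K$, set $H_\bv(x,y)=\sum_kr_k(x)\bar\psi(v_k(y)-c(x,y))$. This function is bounded, Borel, and continuous in $y$, and
\begin{equation}
\label{eq:H}
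\J(\bv,\gamma)=-\int H_\bv\,d(\Pbar\otimes\gamma)-\frac1K\sum_{k=1}^K\int\bar\phi(-v_k)\,d\Pst.
\end{equation}

\textit{Lower bound.}
Take $p$ from Lemma~\ref{lem:prices}, put $p_{k0}=-M$, and define
\[
v_k=\sum_{\ell=0}^Lp_{k\ell}\,\theta_\ell\in C_b(\Y).
\]
Jensen's inequality gives
\begin{gather*}
\frac1K\sum_{k=1}^K\int\bar\phi(-v_k)\,d\Pst\le\langle\bar\phi(-p)\rangle+\bar\phi(M)m_0,\\
H_\bv(x,y)\le\sum_{\ell=0}^L\theta_\ell(y)\sum_{k=1}^Kr_k(x)\,\bar\psi\big(p_{k\ell}-c(x,y)\big).
\end{gather*}
Every inner sum is at most $\bar\psi(M)$. If $x\in C$ and $\theta_\ell(y)>0$, the $\ell$-th inner sum is also at most $G(x)+\varepsilon$. For $\ell\ge1$ this follows from \eqref{eq:delta} and~\eqref{eq:cost}. For $\ell=0$ it follows from \eqref{eq:M} and $G\ge-\psi(0)$. Hence $H_\bv\le G+\varepsilon$ on $C\times\Y$, and $H_\bv\le\bar\psi(M)$ elsewhere. By \eqref{eq:H}, \eqref{eq:prices} and~\eqref{eq:tails}, every kernel $\gamma$ satisfies
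\[
\J(\bv,\gamma)\ge\lambda-\varepsilon-\bar\psi(M)\Pbar(\X\setminus C)-\bar\phi(M)m_0\ge J^\ast-3\varepsilon.
\]
As $\varepsilon$ was arbitrary, $\sup_\bv\inf_\gamma\J(\bv,\gamma)\ge J^\ast$.

\textit{Upper bound.}
Let $\bv\in C_b(\Y)^K$ be arbitrary, and let $(\gamma,\alpha_1,\dots,\alpha_K)$ have finite value in~\eqref{eq:primal}. Write $\alpha_k=a_k\PP_k$ and $\gamma_\#\alpha_k=b_k\Pst$. By the definition of the conjugates,
\begin{equation}
\label{eq:young}
a_kc+\psi(a_k)\ge a_kv_k-\bar\psi(v_k-c),
\qquad
\phi(b_k)\ge-b_kv_k-\bar\phi(-v_k).
\end{equation}
Integrate these against $\PP_k\otimes\gamma$ and $\Pst$, respectively, and add. The finite terms $\pm\int v_kb_k\,d\Pst$ cancel. Averaging over $k$ shows that the primal value is at least $\J(\bv,\gamma)$. Therefore $J^\ast\ge\inf_\gamma\J(\bv,\gamma)$, and the first equality in~\eqref{eq:duality} follows.

\textit{Deterministic maps.}
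Fix $\bv\in C_b(\Y)^K$ and a dense sequence $(y_i)$ in $\Y$. The function $F(x)=\sup_yH_\bv(x,y)=\sup_iH_\bv(x,y_i)$ is bounded and Borel, and $\int H_\bv\,d(\Pbar\otimes\gamma)\le\int F\,d\Pbar$ for every kernel. For $\kappa>0$, the Borel map sending $x$ to the first $y_i$ with $H_\bv(x,y_i)>F(x)-\kappa$ comes within $\kappa$ of this bound. By~\eqref{eq:H}, maps and kernels give the same infimum, which is the second equality in~\eqref{eq:duality}.
\end{proof}

\subsection{Proof of the exactness of the relaxation}
\label{app:relaxation}

\begin{proof}[Proof of Corollary~\ref{cor:relaxation}]
Denote the infimum in~\eqref{eq:relaxed} by $R$. The choice $\pi_k=\alpha_k\otimes\gamma$ gives $R\le J^\ast$. Conversely, a competitor of finite value has $\pi_k=a_k\,(\PP_k\otimes\gamma)$ and $(\pi_k)_y=b_k\Pst$, where $a_k$ now depends on $(x,y)$. Integrating~\eqref{eq:young} exactly as before gives $R\ge\inf_\gamma\J(\bv,\gamma)$ for every $\bv$. Theorem~\ref{thm:duality} then yields $R\ge J^\ast$.
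\end{proof}

\end{document}
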